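\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\eproof}{\hfill$\Box$}
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calV}{\mathcal V}
\newcommand{\calI}{\mathcal I}
\newcommand{\calR}{\mathcal R}

\begin{document}

\title{Asynchronous Non-Bayesian Learning in the Presence of\\ an Adaptive Scheduler: An Impossibility Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{center}
Technical Report\\ January 2027
\end{center}

\centerline{\bf Abstract}

We study distributed hypothesis testing in asynchronous networks with crash faults, when the order in which messages arrive may depend on their contents. We prove that on every network that must tolerate one crash, a stationary, monotone, externally Bayesian and label-neutral pooling rule either has an agent that ignores all its neighbors, or can be manipulated. In the second case there is an observation model in which each agent could learn the truth alone, and yet a scheduler that only reorders truthful messages drives all beliefs to the hypothesis of its choice. A second theorem shows that arithmetic, harmonic and many history-dependent rules can also be misled. Dropping either stationarity or external Bayesianity restores learning under the minimal detectability condition, against every scheduler.

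\section{Introduction}

In decentralized hypothesis testing, agents with partial and noisy observations cooperate to identify an unknown state \cite{Tsi}. Non-Bayesian learning, proposed by Jadbabaie et al.\ \cite{Jad}, does this without a fusion center. Each agent stores one belief, and repeatedly combines it with the beliefs of its neighbors and with a new private signal. Geometric pooling learns exponentially fast \cite{Lal,Ned}. Molavi et al.\ \cite{Mol} gave an axiomatic theory covering many nonlinear pools. Later work treats random networks \cite{Par}, and heterogeneous, time-varying pools \cite{Ouk}.

Su and Vaidya \cite{SV} asked whether this approach survives asynchrony and crash faults. Their agents geometrically average the first beliefs to arrive, and they identified the minimal detectability condition for learning. Their proof applies the strong law of large numbers to the signals of iteration $r$, weighted by a vector $\pi(r+1)$ that is determined by later deliveries. This is valid when the deliveries are independent of the signals. Independence is an explicit assumption in \cite{Par}, and the pools in \cite{Ouk} are fixed in advance.

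The standard adversary of asynchronous computing, however, may read messages before ordering them \cite{Asp,FLP}. Against it, the convergence theorem of \cite{SV} fails. We will see that three fully connected agents, with binary signals that are correct $60\%$ of the time, can be led almost surely to the wrong hypothesis. The question is whether some better pool, such as a median, a trimmed mean or a rule with a dead zone \cite{Ami}, avoids this. Our results are as follows.

\begin{itemize}
\item \emph{Impossibility} (Theorem \ref{thm:main}, our main result). Consider any stationary, monotone, externally Bayesian and neutral rule for two hypotheses. If no agent ignores all its neighbors, then for some observation model the scheduler decides what the network learns. Consequently, if such a rule tolerates $f$ crashes and never spoils what the agents could learn alone, then $f$ specific agents must be able to learn without help. The number $f$ is tight.
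\item \emph{Rules outside these axioms} (Theorem \ref{thm:resp}). Every rule under which a lone dissenter moves toward its neighbors at a uniform rate, and beliefs do not overshoot, can be misled. The rule may use memory and randomness. This covers the rule of \cite{Jad} and all stationary, strictly increasing, homogeneous pools.
\item \emph{Learning is still possible} (Theorems \ref{thm:lazy} and \ref{thm:clip}). Geometric averaging with non-summable neighbor weights $\epsilon_t$ learns under the detectability condition of \cite{SV} if and only if $\frac1t\sum_{r\le t}\epsilon_r\to0$. There is also a stationary rule that learns under this condition. In it, agents listen less as they become more confident.
\end{itemize}

The closest earlier work is the Byzantine companion \cite{SV2} of \cite{SV}. It points out that signal-dependent update matrices obstruct the usual analysis, and avoids the difficulty by storing each agent's cumulative likelihood. The min-rule of \cite{Mit} also stores a second, purely local belief. Our results concern the classical rules, which have no such record. They also differ from results on platform influence such as \cite{Can}, since our scheduler contributes no content.

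Several tools are borrowed. Hiding one critical process is the idea of \cite{FLP}. Passing to a minimal coalition comes from the proofs of the impossibility theorems of social choice \cite{Arr,Gib}, which Theorem \ref{thm:main} resembles. Our firm sets are close to the dominions of nonlinear Perron--Frobenius theory \cite{AGH}. Vanishing neighbor weights are permitted in \cite{Mol,Ouk}, and we analyze them by summation by parts, as in stochastic approximation \cite{KY}.

Section \ref{sec:model} gives the model. Section \ref{sec:op} represents the scheduler by a monotone operator, whose trajectories are studied in Section \ref{sec:growth}. The negative results are in Section \ref{sec:neg}, and the positive results in Section \ref{sec:pos}.

\section{Problem Formulation}\label{sec:model}

\paragraph{Network Model:}
We use the model of \cite{SV}. The agents $\calV=\{1,\dots,n\}$ form a directed graph, and $\calI_i$ is the set of incoming neighbors of $i$. Up to $f\ge1$ agents may crash, and message delays are finite but arbitrary. In iteration $t$, agent $i$ therefore waits for only $|\calI_i|-f$ beliefs. A subset of $\calI_i$ of this size is \emph{admissible} for $i$. The admissible set that $i$ hears in iteration $t$ is $\calR_i[t]$. A \emph{schedule} is a choice of all these sets. We assume throughout that $|\calI_i|>f$ for every $i$, so that everyone hears someone.

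Every schedule can occur without a crash: deliver the selected messages first, and the others just after the update. Conversely, a crashed agent can be treated as one that keeps running and is no longer heard by any live agent. Thus a result that holds for all schedules also covers crashes.

A nonempty set $S\subseteq\calV$ is \emph{closed} if $|\calI_i\setminus S|\le f$ for all $i\in S$. No singleton is closed. Condition 1 of \cite{SV} says that any two closed sets intersect. For $n\ge2$ it implies $|\calI_i|>f$, because $\calV\setminus\{i\}$ is closed. We will not need Condition 1.

\paragraph{Observation Model:}
The true state $\theta^*$ lies in a finite set $\Theta$. In iteration $t$, agent $i$ observes a signal $s^i_t$ with distribution $\ell_i(\cdot|\theta^*)$. Signals are independent across agents and iterations. Signal spaces are finite, and all likelihoods are positive. The family $(\ell_i)$ is the \emph{signal structure}. An agent is \emph{informed} about two hypotheses if its signal distributions under them differ.

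\begin{assumption}\label{ass}
For each pair of distinct hypotheses, every closed set contains an agent informed about that pair.
\end{assumption}

The source components of the reduced graphs of \cite{SV} are closed, and every closed set contains one. So this is the detectability condition of \cite{SV}.

\paragraph{Scheduler Model:}
An \emph{adaptive scheduler} chooses the sets $\calR_i[t]$, and the crashes, as a function of the execution up to iteration $t-1$. The schedulers in our negative results cause no crash and do not know $\theta^*$. Our positive results hold even if the schedule depends on future signals.

\paragraph{Belief Update Rule:}
Agent $i$ holds a belief $\mu^i_t$ on $\Theta$, which is initially uniform. A rule \emph{learns} a signal structure if $\mu^i_t(\theta^*)\to1$ almost surely at every non-faulty agent, for every $\theta^*$ and every adaptive scheduler. It is \emph{universal} if it learns every structure satisfying Assumption \ref{ass}. It is \emph{safe} if it learns every structure in which all agents are informed about all pairs. Safety is a weak requirement: ignoring all messages is safe.

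Until Section \ref{sec:pos}, let $\Theta=\{\theta_+,\theta_-\}$. Put
\[
\psi^i_t=\log\frac{\mu^i_t(\theta_+)}{\mu^i_t(\theta_-)},\qquad
L^i_t=\log\frac{\ell_i(s^i_t|\theta_+)}{\ell_i(s^i_t|\theta_-)}.
\]
A \emph{pooling rule} pools the available beliefs and then applies Bayes' rule:
\begin{equation}\label{eq:rule}
\psi^i_t=F_{i,\calR_i[t]}(\psi_{t-1})+L^i_t,\qquad \psi_0=0.
\end{equation}
Here $F_{i,R}:\reals^n\to\reals$ depends only on the coordinates in $R\cup\{i\}$, and $F_{i,R}(c\ones)=c$ for all $c$. These functions may be tailored to the graph and to the identities of the agents. They do not depend on the signal structure. We consider four axioms.
\begin{itemize}
\item[(S)] \emph{Stationarity:} $F_{i,R}$ does not change with $t$.
\item[(M)] \emph{Monotonicity:} $x\le y$ implies $F_{i,R}(x)\le F_{i,R}(y)$.
\item[(E)] \emph{External Bayesianity} \cite{Gen}: $F_{i,R}(x+c\ones)=F_{i,R}(x)+c$. That is, pooling commutes with updating on public evidence.
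\item[(N)] \emph{Neutrality} \cite{Mol}: $F_{i,R}(-x)=-F_{i,R}(x)$. That is, the names of the hypotheses do not matter.
\end{itemize}
Weighted means, medians, trimmed means and midpoints of the log-odds satisfy all four. So do their versions with a dead zone or a bounded step. Agent $i$ is \emph{deaf} if $F_{i,R}(x)=x^i$ for all admissible $R$ and all $x$.

\section{Operator Representation}\label{sec:op}

In this section and the next, fix a pooling rule satisfying (S), (M) and (E). Define $T:\reals^n\to\reals^n$ by
\[
T_i(x)=\max_{R\text{ admissible for }i}F_{i,R}(x).
\]
The \emph{greedy scheduler} delivers a maximizing set to each agent, so that $\psi_t=T(\psi_{t-1})+L_t$. The operator $T$ is monotone, commutes with adding constants, and fixes $0$. In particular, $\min_kx^k\le T_i(x)\le\max_kx^k$.

Asynchrony enters through one fact. Since $f\ge1$, for each $j$ we can choose admissible sets $R_i$ that all omit $j$. The map $H=(F_{i,R_i})_{i\in\calV}$ then satisfies
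\begin{equation}\label{eq:hide}
H\le T,\qquad\text{and $H_i(x)$ does not depend on $x^j$ for $i\ne j$.}
\end{equation}
We say that $H$ \emph{hides} $j$.

For a nonempty set $W\subseteq\calV$, a level $K\in\reals$ and inputs $L=(L^i_t)_{i\in W,\,t\ge1}$, define the \emph{clamped trajectory} $z_t=z_t(W,K;L)\in\reals^n$ by
\[
z^i_t=K\quad(i\notin W,\ t\ge0),\qquad z^i_0=0,\quad z^i_t=T_i(z_{t-1})+L^i_t\quad(i\in W,\ t\ge1).
\]
We write $z_t(W,K)$ when $L=0$.

\begin{proposition}\label{prop:comp}
(i) Suppose $y^i_t\ge T_i(y_{t-1})+L^i_t$ for $i\in W$ and $1\le t\le N$. If $y_0\ge M$ on $W$, and $y_t\ge M+K$ off $W$ for $0\le t<N$, then $y_N\ge M+z_N(W,K;L)$ on $W$.

(ii) Changing each input by at most $\delta$ changes each entry of $z_N$ by at most $N\delta$.

(iii) $z_t(W,K;L)$ is nondecreasing in $K$. The trajectory $z_t(W,K)$ is nondecreasing in $t$ if $K\ge0$, and nonincreasing in $t$ if $K\le0$.
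\end{proposition}
\begin{proof}
Each claim follows by induction on $t$, because $T$ is monotone and commutes with adding constants. For the last claim, $T(0)=0$ gives $z_1\ge z_0$ when $K\ge0$, and $z_1\le z_0$ when $K\le0$. \eproof
\end{proof}

\section{Growth of the Trajectories of $T$}\label{sec:growth}

A signal structure is \emph{symmetric} if, for every $i$, the law of $L^i_t$ under $\theta_+$ is the law of $-L^i_t$ under $\theta_-$. For each $\delta>0$ there is a symmetric binary signal with log-likelihood ratios $\pm\delta$. In this section all probabilities are taken under $\theta_-$.

\begin{definition}
Let $W\subseteq\calV$ be nonempty.
\begin{itemize}
\item $W$ is \emph{firm} if there is a profile $u\in\reals^W$ such that, for all $y\in\reals^n$, $y\ge u$ on $W$ implies $T(y)\ge u$ on $W$.
\item $W$ is \emph{liftable} if for every $h$ there are $N,K\ge1$ such that $z_N(W,K)\ge h$ on $W$.
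\item $W$ is \emph{buoyant} if there are $N,K\ge1$ and a symmetric signal structure on $W$, with every agent of $W$ informed, such that
\[
\E\,\min_{i\in W}z^i_N(W,K;L)>0 .
\]
\end{itemize}
\end{definition}

In the absence of signals, the scheduler can keep outsiders from dragging a firm set down, and can make outsiders pull a liftable set up. A set with both properties acts as a ratchet. We first show that ratchets exist. We then stack them, with signals on widely separated scales, to show that $\calV$ is buoyant.

\begin{lemma}\label{lem:sink}
If a nonempty set $U$ has no firm subset, then $z^i_t(U,-t)\to-\infty$ for all $i\in U$.
\end{lemma}
\begin{proof}
By Proposition \ref{prop:comp}(iii), $z^i_t(U,-t)$ decreases to $u^i=\inf_{t,K\ge0}z^i_t(U,-K)$. Suppose that $S=\{i\in U:u^i>-\infty\}$ is nonempty. Take $y\in\reals^n$ with $y\ge u$ on $S$, and take $\varepsilon>0$. All coordinates of $z_t(U,-t)$ outside $S$ tend to $-\infty$. Hence $z_t(U,-t)\le y+\varepsilon\ones$ for large $t$. For $i\in S$ this gives
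\[
u^i\le z^i_{t+1}(U,-t)=T_i\bigl(z_t(U,-t)\bigr)\le T_i(y)+\varepsilon .
\]
Since $\varepsilon$ is arbitrary, $S$ is firm, a contradiction. \eproof
\end{proof}

\begin{lemma}\label{lem:lift}
Suppose that (N) holds and no agent is deaf. Then every nonempty set is liftable or contains a firm, liftable set.
\end{lemma}
\begin{proof}
It suffices to show that sets without a firm subset, and inclusion-minimal firm sets, are liftable.

Let $U\neq\emptyset$ have no firm subset. Then $U\ne\calV$, since $\calV$ is firm with profile $0$. Let $j\notin U$, let $H$ hide $j$, and let $W$ be either $U$ or $U\cup\{j\}$. We claim that
\begin{equation}\label{eq:mirror}
z_t(W,K)\ge-z_t(U,-K)\quad\text{on }U .
\end{equation}
This holds for $t=0$. If it holds for $t$, then it holds in every coordinate except possibly $j$, since both sides equal $K$ off $W$. For $i\in U$, by \eqref{eq:hide}, (M) and (N),
\[
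z^i_{t+1}(W,K)\ge H_i\bigl(z_t(W,K)\bigr)\ge H_i\bigl(-z_t(U,-K)\bigr)
=-H_i\bigl(z_t(U,-K)\bigr)\ge-z^i_{t+1}(U,-K).
\]
This proves \eqref{eq:mirror}. By Lemma \ref{lem:sink}, $z_t(W,t)\to+\infty$ on $U$. Taking $W=U$ shows that $U$ is liftable.

Now let $S$ be a minimal firm set with two distinct members $j,j'$. Neither $S\setminus\{j\}$ nor $S\setminus\{j'\}$ has a firm subset. Apply the previous paragraph to each of them, with $W=S$. Then $z_t(S,t)\to+\infty$ on their union, which is $S$.

It remains to treat a singleton $\{i\}$. Since $i$ is not deaf, (N) provides $R$ and $x$ with $F_{i,R}(x)=x^i+c$ and $c>0$. Put $K=Nc+\max_kx^k-x^i$ and $z_t=z_t(\{i\},K)$. If $t<N$ and $z^i_t\ge tc$, then $z_t\ge x+(tc-x^i)\ones$, and so $z^i_{t+1}\ge(t+1)c$. Thus $z^i_N\ge Nc$, and $N$ is arbitrary. \eproof
\end{proof}

\begin{lemma}\label{lem:buoy}
Suppose that every nonempty set is liftable or contains a firm, liftable set. Then every nonempty set is buoyant.
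\end{lemma}
\begin{proof}
We induct on $|W|$. If $W$ is liftable, choose $N,K$ with $z_N(W,K)\ge1$ on $W$. Give each agent of $W$ a binary signal with ratios $\pm\delta$, where $N\delta<1$. By Proposition \ref{prop:comp}(ii), $W$ is buoyant.

Otherwise $W$ is the disjoint union of a firm, liftable set $S$ and a nonempty set $U$. By induction, $U$ is buoyant.

\smallskip\noindent\emph{Step 1: the signals of $U$.}
Shift the profile $u$ of $S$ so that $u\ge0$, and put $h=1+\max_iu^i$. Take a structure on $U$ and numbers $N,K$ such that
\[
\Delta=\min_{i\in U}z^i_N(U,K;L)
\]
has positive mean. Note that $\Delta$ takes finitely many values. Applying Proposition \ref{prop:comp}(i) to $a$ consecutive blocks of length $N$ shows that the mean stays positive when $(N,K)$ is replaced by $(aN,K')$, for any $K'\ge K+a\max|\Delta|$. Since $S$ is liftable, we may therefore also assume that
\begin{equation}\label{eq:liftS}
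z_{N-1}(S,K)\ge h\quad\text{on }S.
\end{equation}

Next, multiply the likelihoods of each agent in $U$ by $1-\delta$. Add two new signals of total probability $\delta$, with log-likelihood ratios $\pm2K$. The old ratios are unchanged, and the structure stays symmetric. Since $\E\Delta$ is continuous in $\delta$, we can fix $\delta>0$ with $\E\Delta>0$.

Divide time into blocks of length $N$. Let $\Delta_b$ be the value of $\Delta$ on the signals of block $b$. These variables are i.i.d. Call a block \emph{lucky} if every signal of $U$ in it has ratio $+2K$. This has some probability $q>0$.

\smallskip\noindent\emph{Step 2: the ratchet.}
For now, let the inputs of $S$ be zero. Fix an integer $k$, and let $y_t=z_t(W,K+k;L)$. Define $Q_0=0$, $M_0=-h$, and
\[
Q_b=(Q_{b-1}-\Delta_b)^+,\qquad
M_b=M_{b-1}+\ones\{Q_{b-1}=0\text{ and block $b$ is lucky}\}.
\]
We claim that for $0\le b\le k$,
\begin{equation}\label{eq:inv}
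y_{bN}\ge M_b+u\ \text{ on }S,\qquad y_{bN}\ge M_b-K-Q_b\ \text{ on }U.
\end{equation}
This holds for $b=0$. Assume it for $b-1$, and write $M=M_{b-1}$. By firmness, $y\ge M+u\ge M$ on $S$ throughout block $b$. Off $W$ we have $y=K+k\ge M+K$. So Proposition \ref{prop:comp}(i) applies to $U$ at level $M-K-Q_{b-1}$, and gives
\[
y_{bN}\ge M-K-Q_{b-1}+\Delta_b\ge M-K-Q_b\quad\text{on }U.
\]
This proves \eqref{eq:inv} when $M_b=M$.

Suppose that $M_b=M+1$. Then $Q_{b-1}=0$, so all coordinates start the block at or above $M-K$. The block is lucky and $T_i(y)\ge\min_jy^j$. By induction, after each of its iterations all agents of $U$ are at or above $M+K$. Now apply Proposition \ref{prop:comp}(i) and \eqref{eq:liftS} to $S$ over the last $N-1$ iterations of the block. We get $y_{bN}\ge M+h\ge M+1+u$ on $S$. On $U$ we have $y_{bN}\ge M+K\ge M+1-K$. This proves \eqref{eq:inv}.

\smallskip\noindent\emph{Step 3: the expected gain.}
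Let $Q_\infty=\sup_{l\ge0}(-\Delta_1-\dots-\Delta_l)$. Unrolling the recursion and reversing the order of the increments shows that $Q_b$ has the law of this supremum restricted to $l\le b$. The increments are bounded and $\E\Delta>0$, so $\E Q_\infty<\infty$ by Hoeffding's inequality. Also $q'=\Pr(Q_\infty=0)>0$. Indeed, with positive probability the walk $\Delta_1+\dots+\Delta_l$ starts with a long run of positive increments and never gives that gain back. The luck of block $b$ is independent of $Q_{b-1}$. By \eqref{eq:inv},
\[
\E\min_{i\in W}y^i_{kN}\ \ge\ \E M_k-K-\E Q_k\ \ge\ kqq'-h-K-\E Q_\infty .
\]
Fix $k$ so that the right side is positive. Finally, give each agent of $S$ a binary signal with ratios $\pm\delta'$. By Proposition \ref{prop:comp}(ii), the expectation drops by at most $kN\delta'$. For small $\delta'>0$ it stays positive, so $W$ is buoyant. \eproof
\end{proof}

\section{Manipulation of Non-Bayesian Learning}\label{sec:neg}

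\begin{theorem}\label{thm:main}
Consider a pooling rule that satisfies (S), (M), (E) and (N) and has no deaf agent. There is a signal structure, with every agent informed, that has the following property. For each $\theta\in\{\theta_+,\theta_-\}$, there is an adaptive scheduler causing no crash under which, whatever the true state,
\[
\mu^i_t(\theta)\to1\quad\text{exponentially fast, almost surely, for all }i\in\calV.
\]
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:lift} and \ref{lem:buoy}, $\calV$ is buoyant. Take a structure and a block length $N$ that witness this. Nothing is clamped when $W=\calV$. So under the greedy scheduler, Proposition \ref{prop:comp}(i) gives
\begin{equation}\label{eq:final}
\min_i\psi^i_{kN}\ge\Delta_1+\dots+\Delta_k,
\end{equation}
where the $\Delta_b$ are i.i.d.\ copies of $\min_iz^i_N(\calV,K;L)$. Their mean under $\theta_-$ is positive.

The law of $L^i_t$ under $\theta_+$ has the increasing density $e^{L}$ with respect to its law under $\theta_-$, and is therefore stochastically larger. Since $\Delta_b$ is monotone in the inputs, its mean under $\theta_+$ is positive too.

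Within a block, $\min_i\psi^i_t$ falls by at most $N\max|L|$. By the strong law of large numbers, $\liminf_t\min_i\psi^i_t/t>0$ almost surely under both hypotheses. This settles $\theta=\theta_+$. The rule is neutral and the structure is symmetric, so the scheduler that delivers minimizing sets settles $\theta=\theta_-$. \eproof
\end{proof}

\begin{corollary}\label{cor:f}
A safe rule satisfying (S), (M), (E) and (N) has distinct agents $i_1,\dots,i_f$ such that
\[
F_{i_k,R}(x)=x^{i_k}\quad\text{for all $x$, whenever $R$ contains none of }i_1,\dots,i_{k-1}.
\]
It learns no structure in which one of these agents is uninformed. In particular, it is not universal.
\end{corollary}
\begin{proof}
Suppose that $Z=\{i_1,\dots,i_{k-1}\}$ has been found, where $k\le f$. Keep only the agents outside $Z$ and the admissible sets disjoint from $Z$. Since $|Z|+1\le f$, any further agent can still be hidden, so \eqref{eq:hide} holds in this subsystem. The proof of Theorem \ref{thm:main} uses no other property of admissible sets. By safety, the subsystem has a deaf agent $i_k$. If $i_k$ is uninformed and nobody hears $Z$, its belief stays uniform. Finally, Assumption \ref{ass} holds when exactly one agent is uninformed. \eproof
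\end{proof}

Appendix \ref{app:tight} shows that the number $f$ cannot be increased. It also shows that universality is impossible under (S), (M) and (E) alone.

The structure in Theorem \ref{thm:main} uses signals of very different strengths. For the rules in common use there is a simpler attack, with identical signals. It needs none of the four axioms, nor the form \eqref{eq:rule}.

\begin{definition}
A belief update algorithm, possibly randomized and history-dependent, is \emph{responsive} if there are $\gamma\in(0,1]$ and a function $c(\cdot)>0$ such that the following hold in every execution, for every structure with $|L^i_t|\le1$.
\begin{itemize}
\item[(R1)] $\psi^i_t\ge\min_{j\in\calR_i[t]\cup\{i\}}\psi^j_{t-1}+\min\{L^i_t,\gamma L^i_t\}$.
\item[(R2)] If $\eta>0$, $L^i_t\ge0$ and $\psi^j_{t-1}\ge\psi^i_{t-1}+\eta$ for all $j\in\calR_i[t]$, then $\psi^i_t\ge\psi^i_{t-1}+c(\eta)$.
\end{itemize}
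\end{definition}

Appendix \ref{app:resp} verifies this for the rule of \cite{Jad} and for all stationary, strictly increasing, homogeneous pools.

Consider binary signals in which the value $1$, called an \emph{alarm}, has probability $p$ under $\theta_-$ and $p/e$ under $\theta_+$. The \emph{alarm scheduler} hides the agent that most recently observed an alarm, breaking ties arbitrarily.

\begin{theorem}\label{thm:resp}
For a responsive algorithm, put $\eta=\gamma/(8n)$ and $\tau=\lceil1/c(\eta)\rceil$. Give all agents alarm signals with $0<p\le\gamma/(32\tau n^2)$. Under the alarm scheduler, whatever the true state,
\[
\liminf_{t\to\infty}\frac1t\min_i\psi^i_t\ge\frac{\gamma p}{4}\quad\text{almost surely.}
\]
\end{theorem}
\begin{proof}
An alarm has ratio $-1$. The other signal has ratio $a=\log\frac{1-p/e}{1-p}\ge p/2$. Let $m_t=\min_i\psi^i_t$. By (R1), $m_t$ rises by at least $\gamma a$ in an iteration without alarms, and falls by at most $1$ in any iteration.

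Call an alarm of agent $j$ in iteration $t$ \emph{isolated} if there is no other alarm in $[t-\tau,t+\tau]$. For such an alarm, let $M=m_{t-1}$. At time $t$, agent $j$ is at or above $M-1$, and all others are at or above $M$. Nobody hears $j$ in the next $\tau$ iterations, so the others stay at or above $M$. While $\psi^j\le M-\eta$, it rises by at least $c(\eta)$ per iteration, by (R2). Once above $M-\eta$, it stays there, by (R1). Hence $m_{t+\tau}\ge m_{t-1}-\eta$.

The windows $[t,t+\tau]$ of isolated alarms are disjoint and contain no other alarm. By the ergodic theorem, alarms occur at rate at most $np$, and non-isolated alarms at rate at most $np(2\tau+1)np\le3\tau n^2p^2$. Therefore, almost surely,
\[
\liminf_t\frac{m_t}t\ge\frac{\gamma p}2\bigl(1-(\tau+1)np\bigr)-\eta np-3\tau n^2p^2
\ge\gamma p\Bigl(\frac{15}{32}-\frac4{32}-\frac3{32}\Bigr)=\frac{\gamma p}4 .
\]
\eproof
\end{proof}

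\begin{remark}
The scheduler was used only to keep one low belief from pulling down the others. Trimming the extreme values has the same effect. So trimmed-mean pooling of log-odds as in \cite{SV2}, if combined with the current likelihood instead of the cumulative one, can learn the wrong state in a synchronous execution with no faults at all.
\end{remark}

\section{Convergence of Non-Bayesian Learning}\label{sec:pos}

We first drop stationarity. Let $\Theta$ be any finite set. For a deterministic sequence $\epsilon_t\in[0,1]$, consider
\begin{equation}\label{eq:lazy}
\mu^i_t(\theta)\ \propto\ \ell_i(s^i_t|\theta)\,\mu^i_{t-1}(\theta)^{1-\epsilon_t}
\prod_{j\in\calR_i[t]\cup\{i\}}\mu^j_{t-1}(\theta)^{\frac{\epsilon_t}{|\calI_i|-f+1}} .
\end{equation}
The rule of \cite{SV} is the case $\epsilon_t\equiv1$. Put $\bar\epsilon=\limsup_t\frac1t\sum_{r\le t}\epsilon_r$.

Let ${\bf B}[t]$ be the stochastic matrix whose row $i$ is uniform on $\calR_i[t]\cup\{i\}$. Its positive entries are at least $\xi=1/n$. Let ${\bf A}[t]=(1-\epsilon_t){\bf I}+\epsilon_t{\bf B}[t]$ and ${\bf\Phi}(t,r)={\bf A}[t]\cdots{\bf A}[r]$, with ${\bf\Phi}(t,t+1)={\bf I}$. For any pair of hypotheses $(\theta_+,\theta_-)$,
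\begin{equation}\label{eq:expand}
\psi_t=\sum_{r=1}^t{\bf\Phi}(t,r+1)L_r .
\end{equation}
Write $D=\E L_1\in\reals^n$ and $v=\sum_i\mathrm{Var}(L^i_1)$, both under $\theta^*$.

\begin{lemma}\label{lem:noise}
Almost surely,
\[
\limsup_{t\to\infty}\ \frac1t\max_{\rm schedules}\Bigl\|\sum_{r=1}^t{\bf\Phi}(t,r+1)(L_r-D)\Bigr\|_\infty\le8\sqrt{v\bar\epsilon}.
\]
\end{lemma}
\begin{proof}
Divide time into blocks of length $k$. Let $Z_b$ be the largest sup-norm of an initial partial sum of $L_r-D$ in block $b$. Let $e_b$ be the sum of $\epsilon_r$ over that block. The $Z_b$ are i.i.d.\ and bounded, and $\E Z_b\le2\sqrt{kv}$ by Doob's inequality.

The matrix ${\bf\Phi}(t,r)-{\bf\Phi}(t,r+1)={\bf\Phi}(t,r+1)({\bf A}[r]-{\bf I})$ has norm at most $2\epsilon_r$. By summation by parts, a complete block contributes at most $(1+2e_b)Z_b$, for every schedule. The last, incomplete block contributes $O(1)$. By the strong law for bounded independent variables, the limit superior is at most $(1/k+2\bar\epsilon)\,2\sqrt{kv}$. Take $k=\lceil1/\bar\epsilon\rceil$ if $\bar\epsilon>0$, and let $k\to\infty$ otherwise. \eproof
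\end{proof}

Suppose that Assumption \ref{ass} holds. Let $J_0$ be the set of agents informed about the pair, and let $J_{k+1}=J_k\cup\{i:|\calI_i\cap J_k|>f\}$. The complement of $J_k$ is never closed, so these sets grow until $J_n=\calV$. The \emph{level} of $i$ is the least $k$ with $i\in J_k$. An uninformed agent hears an agent of lower level in every iteration.

Put $w^i=1-(\xi/2)^k$ for $i$ of level $k$, and $\rho=(\xi/2)^n$. Then $w=0$ on $J_0$. For $i$ of level $k\ge1$,
\begin{equation}\label{eq:w}
\tfrac12\le w^i\le1,\qquad({\bf B}[t]w)^i\le1-\xi(\xi/2)^{k-1}\le w^i-\rho .
\end{equation}
For a number $M$, define
\begin{equation}\label{eq:Y}
Y_t=\max_{i\notin J_0}\,(M-\psi^i_t)^+/w^i,
\end{equation}
with $Y_t=0$ if $J_0=\calV$. If $\psi_t\ge M$ on $J_0$, then $\psi_t\ge M\ones-Y_tw$.

\begin{lemma}\label{lem:weight}
Under Assumption \ref{ass}, $\sum_{j\in J_0}{\bf\Phi}_{ij}(t,r)\ge\xi^n$ for all $i\in J_0$, all $r\le t+1$ and all schedules.
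\end{lemma}
\begin{proof}
Let $q_k(r)=\sum_{j\in J_k}{\bf\Phi}_{ij}(t,r)$. Each row of ${\bf B}[r]$ indexed by $J_{k+1}$ puts weight at least $\xi$ on $J_k$. Hence
\[
q_k(r)\ge(1-\epsilon_r)q_k(r+1)+\epsilon_r\xi\,q_{k+1}(r+1).
\]
Since $q_k(t+1)=1$ and $q_n\equiv1$, backward induction on $r$ gives $q_k(r)\ge\xi^{n-k}$. \eproof
\end{proof}

\begin{theorem}\label{thm:lazy}
Suppose that $\sum_t\epsilon_t=\infty$.

(i) If $\bar\epsilon=0$, rule \eqref{eq:lazy} is universal. Under Assumption \ref{ass}, with probability one, all beliefs converge to $\theta^*$ under every schedule. If also $t\epsilon_t\to\infty$, they converge exponentially fast.

(ii) If $\bar\epsilon>0$, the rule is not safe. For two hypotheses, it fails almost surely under the greedy scheduler whenever all agents have the same sufficiently weak symmetric binary signal and $\theta^*=\theta_-$.
\end{theorem}
\begin{proof}
(i) Take $\theta_+=\theta^*$ and any $\theta_-\ne\theta^*$. Then $D^i>0$ on $J_0$, and $L^i_t=0$ off $J_0$. By \eqref{eq:expand} and Lemmas \ref{lem:noise} and \ref{lem:weight}, almost surely, for every schedule and every $i\in J_0$,
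\[
\liminf_t\psi^i_t/t\ge\xi^n\min_{j\in J_0}D^j>0 .
\]
Fix $M$. Eventually $\psi_{t-1}\ge M$ on $J_0$, and then \eqref{eq:w} gives $Y_t\le(1-\rho\epsilon_t)Y_{t-1}$. Thus $Y_t\to0$. Since $M$ is arbitrary, $\psi^i_t\to\infty$ for all $i$.

Suppose that $t\epsilon_t\to\infty$. For large $t$, put $t_0=\lceil t/2\rceil$ and $M=\beta t$, where $\beta>0$ is a small constant. Then $\psi_r\ge M$ on $J_0$ for $r\ge t_0$, and $\psi_{t_0}\ge0$. So $Y_t\le2M\exp(-\rho\sum_{t_0<r\le t}\epsilon_r)=o(M)$, and every coordinate grows linearly.

(ii) Let each signal be correct with probability $q>1/2$, so that $L^i_t=\pm\sigma$ with $\sigma=\log\frac q{1-q}$. Let $\bar{\bf B}$ be the mean of ${\bf B}[t]$ when the admissible sets are uniformly random. Let $\pi$ be a probability vector with $\pi^T\bar{\bf B}=\pi^T$.

Write $d_i=|\calI_i|$, and fix distinct $j_i,k_i\in\calI_i$. A random admissible set contains a given one of them and omits the other with probability $\frac{f(d_i-f)}{d_i(d_i-1)}$. When it contains only the one with the smaller value, swapping the two increases the average. Hence the greedy choice at state $x$ satisfies
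\[
({\bf B}[t]x)^i\ge(\bar{\bf B}x)^i+\kappa\,|x^{j_i}-x^{k_i}|,\qquad
\kappa=\min_i\frac{f(d_i-f)}{d_i(d_i-1)(d_i-f+1)} .
\]
With $X^i_t=\min\{|\psi^{j_i}_t-\psi^{k_i}_t|,2\sigma\}$, we obtain
\[
\pi^T\psi_t\ge\pi^T\psi_{t-1}+\kappa\epsilon_t\,\pi^TX_{t-1}+\pi^TL_t .
\]
Given the signals before iteration $t$, the difference $\psi^{j_i}_t-\psi^{k_i}_t$ takes three values $b-2\sigma$, $b$, $b+2\sigma$, each with probability at least $q(1-q)$. The corresponding values of $X^i_t$ sum to at least $4\sigma$. So the conditional mean of $X^i_t$ is at least $4\sigma q(1-q)$. By the strong law for bounded martingale differences, almost surely,
\begin{equation}\label{eq:bias}
\pi^T\psi_t\ge4\kappa\sigma q(1-q)\sum_{r\le t}\epsilon_r-(2q-1)\sigma t-o(t).
\end{equation}
For $q$ near $1/2$ we have $2q-1<4\kappa\bar\epsilon\,q(1-q)$. Then $\limsup_t\pi^T\psi_t=+\infty$, and $\theta_-$ is not learned. \eproof
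\end{proof}

\begin{example}
Take the rule of \cite{SV} on the complete graph with $n=3$ and $f=1$, and let $q=0.6$. Condition 1 and Assumption \ref{ass} hold. Here $\kappa=1/4$, so \eqref{eq:bias} gives $\pi^T\psi_t\ge0.04\,\sigma t-o(t)$. Any two rows of ${\bf B}[t]$ share a column of weight $1/2$, so the differences $\psi^i_t-\psi^j_t$ stay bounded. Thus all three agents converge to the false hypothesis.
\end{example}

For a constant weight, mere detectability must be replaced by a threshold proportional to that weight.

\begin{corollary}
Let $\epsilon_t\equiv\epsilon>0$. Suppose there are two hypotheses, and all agents have the same likelihoods, with $|L^i_t|\le1$. Let $d$ be the smaller of the two Kullback--Leibler divergences. If $d>64en\epsilon$, rule \eqref{eq:lazy} learns. There is such a structure with $d\ge\epsilon/(2176n^3)$ that it does not learn.
\end{corollary}
\begin{proof}
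Take $\theta_+=\theta^*$. Since $\E e^{-L}=1$ and $e^{-s}-1+s\ge s^2/e$ on $[-1,1]$, we have $v\le enD^1$, where $D^1\ge d$. By \eqref{eq:expand} and Lemma \ref{lem:noise}, $\liminf_t\psi^i_t/t\ge D^1-8\sqrt{en\epsilon D^1}>0$.

For the second claim, the rule is responsive with $\gamma=1$ and $c(\eta)=\epsilon\eta/2$. So $\tau\le17n/\epsilon$, and Theorem \ref{thm:resp} applies with $p=\epsilon/(544n^3)$. The two divergences are $p-(1-p)a$ and $(1-p/e)a-p/e$. Both are at least $p/4$, because $(1-p)a\le p-p/e\le(1-p/e)a$. \eproof
\end{proof}

Finally, we keep stationarity and drop external Bayesianity. For two hypotheses, let $g(s)=1/(1+|s|)$, let $\bar x_{i,R}$ be the mean of $x$ over $R\cup\{i\}$, and put
\begin{equation}\label{eq:clip}
F_{i,R}(x)=\mathrm{median}\bigl\{x^i-g(x^i),\ \bar x_{i,R},\ x^i+g(x^i)\bigr\}.
\end{equation}

\begin{theorem}\label{thm:clip}
Rule \eqref{eq:clip} satisfies (S), (M) and (N), and is universal.
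\end{theorem}
The proof is in Appendix \ref{app:clip}.

\begin{remark}
Theorems \ref{thm:lazy} and \ref{thm:clip} show that neither (S) nor (E) can be removed from Theorem \ref{thm:main}. We do not know whether (M) can be replaced by continuity.
\end{remark}

\newpage
\appendix
\centerline{\Large\bf Appendices}

\section{Complements to Corollary \ref{cor:f}}\label{app:tight}

\begin{proposition}
On the complete graph with $n\ge f+2$, there is a rule satisfying (S), (M), (E) and (N) that learns whenever agents $1,\dots,f$ and at least one other agent are informed.
\end{proposition}
\begin{proof}
Call agents $1,\dots,f$ leaders, and make them deaf. Every other agent copies the lowest-numbered leader that it hears. If it hears no leader, then it hears all other non-leaders, and it takes the mean over all non-leaders.

By neutrality we may take $\theta^*=\theta_+$. Let $\lambda_t$ be the minimum of $\psi_t$ over the leaders. Let $\bar\psi_t$ and $\bar L_t$ be means over the non-leaders. Each non-leader satisfies $\psi^i_t\ge\min\{\bar\psi_{t-1},\lambda_{t-1}\}+L^i_t$. Averaging and unrolling gives
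\[
\bar\psi_t\ge\min_{0\le r<t}\Bigl(\lambda_r+\sum_{r<s\le t}\bar L_s\Bigr).
\]
Both $\lambda_t/t$ and $\frac1t\sum_{s\le t}\bar L_s$ have positive limits almost surely. So $\bar\psi_t$ grows linearly, and hence so does every $\psi^i_t$. \eproof
\end{proof}

\begin{proposition}
No pooling rule satisfying (S), (M) and (E) is universal.
\end{proposition}
\begin{proof}
Suppose that one is. Let $U\ne\emptyset$ contain no closed set, let $j\notin U$, and let $H$ hide $j$. Make exactly the agents outside $U$ informed, so that Assumption \ref{ass} holds. Run the constant schedule of $H$ under $\theta_+$. For each $h$, some sample path reaches $\psi_N\ge h$ on $U$. Let $K\ge1$ bound all its entries up to time $N$. For $W=U$ or $W=U\cup\{j\}$, induction using \eqref{eq:hide} gives $z_t(W,K)\ge\psi_t$ on $U$ for $t\le N$.

Thus sets without a closed subset are liftable. A minimal closed set has at least two members, so it is liftable too, as in Lemma \ref{lem:lift}. Closed sets are firm with profile $0$. Lemma \ref{lem:buoy}, which does not use (N), now shows that $\calV$ is buoyant. By \eqref{eq:final} the rule is not safe, a contradiction. \eproof
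\end{proof}

\section{Responsiveness of the Standard Rules}\label{app:resp}

Let $\varsigma(s)=1/(1+e^{-s})$.

\paragraph{Homogeneous pools.}
Let $\mu^i_t(\theta)\propto\ell_i(s^i_t|\theta)\,\phi\bigl((\mu^j_{t-1}(\theta))_{j\in\{i\}\cup R}\bigr)$, where $R=\calR_i[t]$. Here $\phi=\phi_{i,R}$ is positive, strictly increasing and homogeneous of degree one, and we normalize $\phi(\ones)=1$. The agent's own belief is its first argument. Geometric, arithmetic and harmonic means with positive weights are examples.

If all available log-odds are at least $M$, the pool is at least $\varsigma(M)$ at $\theta_+$ and at most $1-\varsigma(M)$ at $\theta_-$. This gives (R1) with $\gamma=1$.

For (R2), let $M=\psi^i_{t-1}$, and write $\varsigma(M+\eta)=e^s\varsigma(M)$. Then $0\le s\le\eta$ and $1-\varsigma(M+\eta)=e^{s-\eta}(1-\varsigma(M))$. The pooled log-odds exceed $M$ by at least
\[
\log\phi(1,e^s,\dots,e^s)-\log\phi(1,e^{s-\eta},\dots,e^{s-\eta}).
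\]
Both contributions are nonnegative, and either $s\ge\eta/2$ or $s-\eta\le-\eta/2$. So this quantity has a positive lower bound depending only on $\eta$ and $\phi$. There are finitely many pairs $(i,R)$, and (R2) follows.

\paragraph{The rule of Jadbabaie et al.}
Here the new belief is a mixture of the agent's own Bayesian posterior and the received beliefs. The own weight lies in $[\alpha,1-\alpha]$ for some $\alpha>0$. On an interval of length $\eta$, the derivative $\varsigma'$ varies by a factor of at most $e^\eta$. Hence
\[
(1-\alpha)\varsigma(M)+\alpha\,\varsigma(M+\eta)\ge\varsigma(M+\alpha\eta e^{-\eta}).
\]
This gives (R2) with $c(\eta)=\alpha\eta e^{-\eta}$, and (R1) with $\gamma=\alpha/e$ when $0\le L^i_t\le1$. When $L^i_t<0$, every component of the mixture already satisfies the bound in (R1).

\section{Proof of Theorem \ref{thm:clip}}\label{app:clip}

The maps $s\mapsto s\pm g(s)$ are nondecreasing and $g$ is even, so the three axioms hold. Suppose that Assumption \ref{ass} holds. By neutrality, take $\theta^*=\theta_+$. Let $T^-_i=\min_RF_{i,R}$. By (M), every execution dominates the Markov chain $\psi_t=T^-(\psi_{t-1})+L_t$. It suffices to show that all coordinates of this chain tend to $+\infty$. Put $d=\min_{i\in J_0}D^i>0$ and $C=2/d$, so that $g(s)\le d/2$ for $|s|\ge C$.

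We use $w$, $\rho$ and $Y_t$ from \eqref{eq:w} and \eqref{eq:Y}. Given $M$, put $Z_t=1+|M|+Y_t$, and call time $t$ \emph{good} if $\psi_t\ge M$ on $J_0$. At a good time, $\psi_t\ge M\ones-Y_tw$. Applying the rule to this lower bound and using \eqref{eq:w}, we get
\begin{equation}\label{eq:dec}
Y_{t+1}\le Y_t-\min\{\rho Y_t,\,1/Z_t\}.
\end{equation}

\noindent\emph{Step 1: most times are good.}
For $i\in J_0$, let $Q^i_0=0$ and $Q^i_t=(Q^i_{t-1}+d/2-L^i_t)^+$. Induction, treating $\psi^i_{t-1}\ge-C$ and $\psi^i_{t-1}<-C$ separately, gives
\[
\psi^i_t\ge-(C+1+\max|L|)-Q^i_t .
\]
Extend the signals to all integer times. Then $Q^i_t\le\sup_{r\le t}\sum_{r<s\le t}(d/2-L^i_s)$, and the right side is a finite, stationary and ergodic sequence. So we can fix $M<0$ such that, almost surely, the times that are not good have upper density below $1/25$.

\smallskip\noindent\emph{Step 2: recurrence.}
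At any time, an uninformed agent satisfies $\psi^i_{t+1}\ge M-Y_tw^i-g(M-Y_tw^i)$. Since $M<0$ and $w^i\ge1/2$, this gives $Z_{t+1}\le Z_t+4/Z_t$. Hence $Z_{t+1}^2\le Z_t^2+24$. At a good time with $Y_t\ge1/\rho$, \eqref{eq:dec} gives $Z_{t+1}^2\le Z_t^2-1$. Since $Z_t^2\ge0$, Step 1 forces infinitely many good times with $Y_t<1/\rho$. At these times, $\psi_t\ge y_0:=(M-1/\rho)\ones$.

\smallskip\noindent\emph{Step 3: the informed agents learn.}
Each informed agent has $L^i_t\ge d$ with positive probability. Define $y_t=T^-(y_{t-1})+d\,\ones_{J_0}$. This sequence is nondecreasing. We claim that all its coordinates tend to $+\infty$.

Otherwise let $\lambda<\infty$ be the least of their limits, and let $i$ be an agent of least level that attains it. If $i\in J_0$, then $y^i_t\ge\min_jy^j_{t-1}+d$ gives $\lambda\ge\lambda+d$. If $i\notin J_0$, every admissible set of $i$ contains an agent of lower level, whose limit exceeds $\lambda$. Then there is $\beta>0$ such that every mean available to $i$ eventually exceeds $\lambda+\beta$. This gives $\lambda\ge\lambda+\min\{\beta,g(\lambda)\}$. Both cases are impossible, which proves the claim.

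So from any state at or above $y_0$, a run of favorable signals of a fixed length brings all coordinates above $C$. After that, with a fixed positive probability, the walks with increments $L^i_t-d/2$, for $i\in J_0$, all stay nonnegative and tend to $+\infty$. In that case the event $\mathcal A=\{\psi^i_t\to\infty\text{ for all }i\in J_0\}$ occurs. By Step 2, the conditional probability of $\mathcal A$ given the past exceeds a fixed positive constant infinitely often. By L\'evy's zero-one law, $\Pr(\mathcal A)=1$.

\smallskip\noindent\emph{Step 4: the other agents learn.}
Now let $M$ be arbitrary. On $\mathcal A$, all late times are good, so \eqref{eq:dec} gives $Y_t\to0$. Hence $\liminf_t\psi^i_t\ge M$ for every agent $i$, and the theorem follows. \eproof

\end{document}
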